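# Newton acceleration of the proximal gradient method with a uniform doubly logarithmic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bareilles, Iutzeler and Malick proved that Newton steps on the manifolds identified by the proximal gradient method give quadratic convergence to nondegenerate minimizers. This rate starts after an unspecified time, which depends on how close the problem is to a degenerate one. We replace this asymptotic statement by a worst-case bound. For any semialgebraic regularizer, and under a Polyak–Łojasiewicz inequality, a Newton acceleration reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ proximal gradient steps and linear systems, with constants independent of the distance to degeneracy. We require no convexity, prox-regularity or qualification condition, and minimizers need not be isolated. For separable penalties, the trace norm and the rank, the constants are polynomial in the dimension.

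## 1 Introduction

Many regularizers used in data analysis are nonsmooth, but become smooth once restricted to suitable manifolds. Such is the case of the $\ell_1$ norm on vectors of given support, and of the trace norm on matrices of given rank. We consider the problem
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+g(x),\tag{$\mathcal P$}$$
where $f$ is smooth and the proximity operator of $g$ returns both a point and the manifold containing it.

Bareilles, Iutzeler and Malick [3] alternate proximal gradient steps with Riemannian Newton steps on these manifolds. Their main result [3, Th. 3.2 and 4.1] concerns a limit point $x^\star$ that is stable for the proximal gradient map. It assumes that $g$ is prox-regular and partly smooth at $x^\star$, that $0\in\operatorname{ri}\partial F(x^\star)$, and that the Riemannian Hessian is positive definite. The iterates then identify the manifold of $x^\star$ and eventually converge quadratically.

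The region where this happens shrinks with the *margins* of the problem. For the $\ell_1$ norm, these are the nonzero entries of $x^\star$ and the slacks in the qualification condition. Margins are unknown in advance, and can be doubly exponentially small on well-conditioned problems (Section 5). The theorem therefore gives no worst-case improvement on the linear rate of the proximal gradient method.

Later work has weakened the assumptions. The methods of [9, 11, 16] avoid the qualification condition, under regularity conditions that isolate the solution. Those of [10, 20] allow nonisolated solutions, under error bounds and additional local assumptions. These superlinear rates are again asymptotic. On the nonasymptotic side, the identification bounds of [7, 17] depend on margins, the global rate of [2] under a Polyak–Łojasiewicz inequality is linear, and [21] obtains a complexity $O(\varepsilon^{-3/2})$. Proximal Newton methods (see [12]) are insensitive to margins, but each of their steps is itself a nonsmooth problem of the form $(\mathcal P)$.

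We give here a Newton acceleration whose complexity is doubly logarithmic *uniformly in the data*. Under a Polyak–Łojasiewicz inequality with condition number $\kappa$, it reaches accuracy $\varepsilon$ after
$$O\Big(nN\log\log\tfrac1\varepsilon+(N+Q)\big(n+\kappa\log(2n\kappa)\big)\Big)$$
proximal gradient steps and linear systems, without knowing $\kappa$ (Theorem 4.3). The term $Q$ is logarithmic in $\kappa$, the initial residual and the Lipschitz constant of $\nabla^2f$. The integer $N$ depends on the regularizer alone. We prove that it is finite for every semialgebraic $g$. It is $O(n)$ for the $\ell_1$, $\ell_{1/2}$ and $\ell_0$ penalties, and $O(m)$ for the trace norm and the rank of matrices with $m$ rows.

The theorem also has a local version. At the points considered in [3], the method identifies the manifold and converges quadratically (Proposition 4.4). Compared with [3], we add three requirements: $N$ is finite, $\nabla^2f$ is Lipschitz, and the stepsize is at most $1/(2L)$ rather than below $1/L$, where $L$ is the Lipschitz constant of $\nabla f$.

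Several ingredients have precedents. Linearizing the graph of the subdifferential is the viewpoint of [9, 15]. Semialgebraic objects are asymptotically conical at each point [4, 14]; we need a version that is uniform in the point, and obtain it by counting bad scales, in the spirit of [6]. Charisopoulos and Davis [5] handle nonisolated solutions by accumulating about $n$ linearizations, with a first-order fallback. We combine this idea with a determinant argument familiar in online least squares [1]. Finally, margin-free bounds are known for policy iteration, a Newton method on a piecewise linear equation [22]. Renegar [18] obtains a $\log\log(1/\varepsilon)$ dependence for problems given by explicit polynomials, at a cost exponential in the dimension.

Section 2 sets up the tools. Section 3 defines and bounds $N$. Section 4 presents the algorithm and its analysis, which Section 5 illustrates on a trace-norm problem. A proof about matrix regularizers is deferred to the appendix.

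## 2 Preliminaries: setting, tools, and examples

We follow [19] for variational analysis. Given a stepsize $\gamma\le1/(2L)$, we replace $(f,g)$ by $(\gamma f,\gamma g)$, so that the stepsize becomes $1$. All constants below refer to this rescaled problem.

**Assumption 1.**

- i) $\nabla f$ is $\frac12$-Lipschitz and $\nabla^2f$ is $\Lambda$-Lipschitz on $\mathbb R^n$;
- ii) $g$ is proper and lower semicontinuous, and $F$ is bounded below;
- iii) $\operatorname{dom}g$ is partitioned into finitely many $\mathcal C^3$ submanifolds, called *pieces*, on each of which $g$ is $\mathcal C^3$.

### 2.1 The proximal gradient map

Let $\mathsf T(y)\triangleq\operatorname{prox}_g(y-\nabla f(y))$. Since $g\ge\inf F-f$, this map has nonempty values, is locally bounded and has a closed graph [19, Th. 1.25, Ex. 5.23]. We call $x\in\mathsf T(y)$ an *output*, and attach to it
$$v=y-\nabla f(y)-x,\qquad u=\nabla f(x)+v.$$
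The *residual* $u$ is a regular subgradient of $F$ at $x$. The pair $p=(x,v)$ is a *proximal pair* of $g$, meaning that $g(x)$ is finite and
$$g(x')\ge g(x)+\langle v,x'-x\rangle-\tfrac12\|x'-x\|^2\quad\text{for all }x'.\tag{2.1}$$

**Lemma 2.1.** *For $x\in\mathsf T(y)$ and any $z$:*

- *a) $\frac12\|y-x\|\le\|u\|\le\frac32\|y-x\|$ and $\langle u,y-x\rangle\ge\frac23\|u\|^2$;*
- *b) $F(x)+\frac14\|x-y\|^2\le F(z)+\frac34\|z-y\|^2$, and in particular $F(x)\le F(y)-\frac19\|u\|^2$;*
- *c) if $F(x)\ge F(z)$, then $\|x-y\|\le\sqrt3\|y-z\|$ and $\|p-(z,-\nabla f(z))\|\le4\|y-z\|$.*

*Proof.* We have $u=(I-\bar A)(y-x)$, where $\bar A$ is the average of $\nabla^2f$ on $[x,y]$. As $\|\bar A\|\le\frac12$, this gives a). For b), compare $x$ with $z$ in the proximal subproblem, and use that the linearization error of $f$ at $y$ is at most $\frac14\|\cdot-y\|^2$. The first part of c) follows from b). The second follows from the first, since $(1+\sqrt3)^2+(\frac12+\sqrt3)^2\le16$. ∎

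### 2.2 Newton models

For a piece $\mathcal M$, let $\operatorname{proj}_x$ be the orthogonal projection onto $T_x\mathcal M$, and let $\operatorname{grad}$ and $\operatorname{Hess}$ denote Riemannian derivatives. By (2.1), every proximal pair with $x\in\mathcal M$ lies in
$$\Gamma_{\mathcal M}\triangleq\{(x,v):x\in\mathcal M,\ \operatorname{proj}_xv=\operatorname{grad}g(x)\}.$$
This translate of the normal bundle is an $n$-dimensional $\mathcal C^2$ manifold. Differentiating its equation gives its tangent space at $p=(x,v)$:
$$\mathcal L_p=\big\{(a,b):a\in T_x\mathcal M,\ \operatorname{proj}_xb=\operatorname{Hess}(g-\langle v,\cdot\rangle)(x)[a]\big\}.$$

Let $\omega((a,b),(a',b'))\triangleq\langle b,a'\rangle-\langle b',a\rangle$. Hessians being symmetric, $\omega$ vanishes on $\mathcal L_p\times\mathcal L_p$. Decomposing along $\mathcal L_p$ and its orthogonal complement yields
$$|\omega(\zeta,\zeta')|\le\operatorname{dist}(\zeta,\mathcal L_p)\|\zeta'\|+\|\zeta\|\operatorname{dist}(\zeta',\mathcal L_p).\tag{2.2}$$

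The *Newton model* at an output $x$ is the affine map
$$\ell(z)\triangleq\operatorname{proj}_{\mathcal L_p^\perp}\zeta(z),\qquad\text{where }\ \zeta(z)\triangleq\big(z-x,\,-u-\nabla^2f(x)(z-x)\big).$$
The linear parts of $\zeta$ and $\ell$ have norm at most $2$. We have $\ell(x+d)=0$ exactly when $d\in T_x\mathcal M$ and
$$\operatorname{grad}F(x)+\operatorname{Hess}(F-\langle u,\cdot\rangle)(x)[d]=0.\tag{2.3}$$
On flat pieces, this is the Newton equation of [3]. On curved pieces, the two differ by a curvature term proportional to $u$.

We measure complexity in *calls*. A call consists of one evaluation of $\mathsf T$ and of the Newton model at its output, with $O(n^3)$ operations of linear algebra.

### 2.3 Semialgebraic functions and running examples

A function is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Such a function always admits semialgebraic pieces as in Assumption 1 iii). We also use the following classical facts; see [8].

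- **(S1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic, and semialgebraic set-valued maps have semialgebraic selections.
- **(S2)** For a semialgebraic family of maps from subsets of $\mathbb R$ to $\mathbb R^d$, there is an integer $N_1$ such that each domain splits into at most $N_1$ points and open intervals, on which all coordinates are $\mathcal C^1$ and monotone.
- **(S3)** A semialgebraic function $(0,\frac12]\to\mathbb R$ is $O(t^{-\beta})$ as $t\to0$, for some $\beta$.

**Example 2.2 (Separable penalties).** Take $g(x)=\lambda\sum_i\varphi(x_i)$ with $\varphi$ semialgebraic, and products of pieces of $\varphi$ as pieces. This covers $\ell_1$, $\ell_0$, and $\ell_q$ for rational $q>0$.

**Example 2.3 (Low-rank penalties).** On $\mathbb R^{m\times m'}$ with $m\le m'$, take $g(X)=\lambda\sum_i\sigma_i(X)^q$ with $q>0$ rational, or $g=\lambda\operatorname{rank}$. The pieces are the fixed-rank manifolds. The case $q=1$ is the trace norm.

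## 3 Exceptional scales of a regularizer

Consider $g=|\cdot|$ and a solution $x^\star>0$. At distances much smaller than $x^\star$, the kink is invisible. At distances much larger than $x^\star$, the solution appears to sit on the kink, and the linearizations on either side nearly pass through it. Only distances comparable to $x^\star$ are troublesome. We show in this section that this picture is general.

### 3.1 The scale number

For proximal pairs $p^\star=(x^\star,v^\star)$ and $p=(x,v)$, define
$$\delta(p^\star,p)\triangleq\operatorname{dist}(p^\star-p,\mathcal L_p),\qquad e(p^\star,p)\triangleq g(x^\star)-g(x)-\tfrac12\langle v+v^\star,x^\star-x\rangle.$$
These are the errors of the linearization and of the trapezoidal rule. Applying (2.1) at both pairs gives
$$|e(p^\star,p)|\le\|p-p^\star\|^2.\tag{3.1}$$

**Definition 3.1.** A radius $R>0$ is *$t$-exceptional* for $p^\star$ if some proximal pair $p$ with $\|p-p^\star\|\le R$ satisfies
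$$\delta(p^\star,p)>tR\qquad\text{or}\qquad|e(p^\star,p)|>tR^2.$$
The *scale number* $N(g)$ is the least integer $N\ge1$ such that, for every proximal pair $p^\star$ and every $t\in(0,\frac1{2n}]$, the $t$-exceptional radii are covered by $N$ intervals of the form $[a,a/t]$.

The position of these intervals depends on $p^\star$ and reflects the margins. Only their number will enter our bounds.

**Theorem 3.2.** *If $g$ and its pieces are semialgebraic, then $\sup_{c>0}N(cg)<\infty$.*

*Proof.* Fix a piece $\mathcal M$. Let $E=E(c,p^\star,t)$ be the set of radii that are $t$-exceptional for $cg$ with a witness $p$ lying over $\mathcal M$. As there are finitely many pieces, it suffices to cover $E$. By (S1), we can select a witness $p(R)=(x(R),v(R))$ semialgebraically in $(c,p^\star,t,R)$. Set
$$\theta(R)=\frac{p(R)-p^\star}{R},\qquad\eta(R)=\frac{e(p^\star,p(R))}{R^2}.$$
Then $\|\theta\|\le1$, and $|\eta|\le1$ by (3.1). By (S2), $E$ splits into at most $N_1$ points and open intervals on which the $2n+1$ coordinates of $(\theta,\eta)$ are $\mathcal C^1$ and monotone. The integer $N_1$ does not depend on $(c,p^\star,t)$.

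*Step 1: a uniform bound on the intervals.* On one such interval $(a,b)$, the curve $p(\cdot)$ stays in $\Gamma_{\mathcal M}$. Thus $p'=\theta+R\theta'\in\mathcal L_p$, and
$$\delta(p^\star,p)/R=\operatorname{dist}(\theta,\mathcal L_p)\le R\|\theta'\|.$$
The derivative of $cg(x(R))$ is $\langle v,x'\rangle$. Differentiating $e$ therefore gives
$$2R\eta+R^2\eta'=\tfrac12\omega(p',p-p^\star)=\tfrac12R^2\omega(\theta',\theta),$$
so $|\eta|\le R(|\eta'|+\|\theta'\|)$. Since $p(R)$ is a witness, we obtain $t/R\le\|\theta'\|+|\eta'|$. Each coordinate has variation at most $2$, and integration gives
$$t\log(b/a)\le4n+2.$$

*Step 2: a polynomial bound.* Let $\chi(t)\ge1$ be the supremum of $b/a$ over all $c$, all $p^\star$ and all intervals $[a,b]\subset E(c,p^\star,t)$. Step 1 shows that $\chi(t)\le\exp(N_1(4n+2)/t)$. So $\chi$ is finite, and it is also semialgebraic and nonincreasing. By (S3), there is an integer $\beta\ge1$ with $\chi(t)\le t^{-\beta}$ on $(0,\frac12]$. Each of the at most $N_1$ components of $E$ is then covered by $\beta$ intervals $[a,a/t]$. ∎

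This proof gives no useful dependence on the dimension. For structured regularizers, the following rules provide one.

**Proposition 3.3.**

- *a) If $g(x)=\sum_{i=1}^kg_i(x_i)$ is block separable, with product pieces, then $N(g)\le2\sum_iN(g_i)$.*
- *b) Let $h$ and its pieces $\mathcal M\subset\mathbb R^m$ be invariant under signed permutations. Suppose that $g=h\circ\sigma$ on $\mathbb R^{m\times m'}$, $m\le m'$, has the sets $\sigma^{-1}(\mathcal M)$ as pieces. Then $N(g)\le C(N(h)+m)$ for an absolute constant $C$.*

*Proof.* In a), proximal pairs and the spaces $\mathcal L_p$ are products, so $\delta\le\sum_i\delta_i$ and $e=\sum_ie_i$. A $t$-exceptional radius for $g$ is thus $(t/k)$-exceptional, hence $t^2$-exceptional, for some $g_i$. Part b) is proved in Appendix A. ∎

Applying Theorem 3.2 in dimension one, we get $N=O(n)$ in Example 2.2 and $N=O(m)$ in Example 2.3. The constants depend only on the scalar penalty, and not on $\lambda$ or the stepsize.

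### 3.2 Newton models at regular scales

Outside the exceptional radii, a solution almost satisfies every Newton model. Conversely, a point that almost satisfies its own model has an almost optimal output.

**Lemma 3.4.** *Let $x^\star\in\mathsf T(x^\star)$, $p^\star=(x^\star,-\nabla f(x^\star))$ and $0<s\le1/18$. Suppose that $\Lambda R\le s$ and that $6R$ is not $s$-exceptional for $p^\star$. If $\|y-x^\star\|\le\frac32R$, $x\in\mathsf T(y)$ and $F(x)\ge F(x^\star)$, then*
$$\|\ell(x^\star)\|\le24sR,\tag{3.2}$$
$$\tfrac23\|u\|^2+2\big(F(x)-F(x^\star)\big)\le7R\|\ell(y)\|+348sR^2.\tag{3.3}$$

*Proof.* By Lemma 2.1 c), $\|p-p^\star\|\le6R$. Hence $\delta(p^\star,p)\le6sR$ and $|e(p^\star,p)|\le36sR^2$. Taylor's formula gives
$$\|\zeta(x^\star)-(p^\star-p)\|\le\tfrac\Lambda2\|x-x^\star\|^2\le18sR.\tag{3.4}$$
This proves (3.2), as well as $\|\zeta(x^\star)\|\le7R$ and $\|\zeta(y)\|\le10R$.

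By symmetry of $\nabla^2f(x)$, we have $\omega(\zeta(y),\zeta(x^\star))=\langle u,y-x^\star\rangle$. So (2.2) yields
$$\langle u,y-x^\star\rangle\le7R\|\ell(y)\|+240sR^2.$$
The trapezoidal error of $f$,
$$e_f=f(x^\star)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(x^\star),x^\star-x\rangle,$$
satisfies $|e_f|\le\Lambda(6R)^3/12\le18sR^2$. Adding it to $e(p^\star,p)$ gives
$$\langle u,x-x^\star\rangle=2\big(F(x)-F(x^\star)\big)+2\big(e(p^\star,p)+e_f\big)\ge2\big(F(x)-F(x^\star)\big)-108sR^2.$$
We conclude by adding $\langle u,y-x\rangle\ge\frac23\|u\|^2$. ∎

## 4 Newton acceleration

We first build an acceleration step that succeeds at every regular scale. We then insert it in a method that adjusts the scale automatically.

### 4.1 Newton steps with memory

Equation (2.3) may be singular, and different pieces may carry different information about the solution. We therefore solve several Newton equations together, in the least-squares sense.

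**Algorithm 1:** $\mathrm{Newton}(\bar x,R,t)$.

For $i=0,\dots,9n-1$:

1. Let $z_i$ minimize $\psi_i(z)\triangleq t^{16}\|z-\bar x\|^2+\sum_{j<i}\|\ell_j(z)\|^2$. If $\|z_i-\bar x\|>3R$, report failure.
2. Compute $\hat x_i\in\mathsf T(z_i)$, its residual $\hat u_i$ and its model $\ell_i$.
3. If $\|\hat u_i\|\le t^3R/2$ and $F(\hat x_i)\le F(\bar x)$, return $(\hat x_i,\hat u_i)$.

If all trials are rejected, report failure.

By Lemma 2.1 a), a returned point lies within $4R$ of $\bar x$.

**Lemma 4.1.** *Let $t\le1/(200n)$, and let $x^\star$ and $R$ be as in Lemma 3.4 with $s=t^{10}$. If $\|\bar x-x^\star\|\le R$ and all the computed outputs have value at least $F(x^\star)$, then Algorithm 1 succeeds.*

*Proof.* Suppose that it fails. Let $G_j$ be the linear part of $\ell_j$, and let $S_i=t^{16}I+\sum_{j<i}G_j^\top G_j$.

*Step 1: the trials stay close to $x^\star$.* Assume that $\|z_j-x^\star\|\le\sqrt2R$ for all $j<i$. By (3.2), $\|\ell_j(x^\star)\|\le t^9R$ for these $j$. Therefore
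$$\|S_i^{1/2}(z_i-x^\star)\|^2=\psi_i(x^\star)-\psi_i(z_i)\le t^{16}R^2(1+9nt^2)\le2t^{16}R^2.\tag{4.1}$$
It follows that $\|z_i-x^\star\|\le\sqrt2R$, and so $\|z_i-\bar x\|\le3R$. By induction, all $9n$ trials are performed, and Lemma 3.4 applies to each.

*Step 2: a rejected trial violates its model.* Since $z_0=\bar x$, the first trial passes the descent test. Its rejection means that $\|\hat u_0\|>t^3R/2$. By Lemma 2.1 b),
$$F(\bar x)-F(x^\star)>t^6R^2/36.\tag{4.2}$$
Whichever test rejects trial $i$, the left side of (3.3) thus exceeds $t^6R^2/18$. This gives $\|\ell_i(z_i)\|\ge t^6R/127$, and then
$$\|G_i(z_i-x^\star)\|\ge t^6R/127-t^9R\ge t^6R/128.$$

*Step 3: a determinant bound.* Comparing with (4.1), we get $\|G_iS_i^{-1/2}\|\ge t^{-2}/(128\sqrt2)\ge1/t$. Hence $\det S_{i+1}\ge t^{-2}\det S_i$, and
$$\det S_{9n}\ge t^{16n-18n}=t^{-2n}.$$
This contradicts $\|S_{9n}\|\le1+36n<t^{-2}$. ∎

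### 4.2 The method and its complexity

The method maintains a radius $R_k$, a target ratio $t_k$, and an upper limit $\tau_k$ for that ratio.

**Algorithm 2:** Proximal gradient with Newton acceleration.

Compute $x_0\in\mathsf T(y_0)$ from any $y_0$, and stop if its residual $u_0$ is zero. Set $t_0=\tau_0=1/(200n)$ and $R_0=\|u_0\|/t_0$. At stage $k\ge0$, run $\mathrm{Newton}(x_k,R_k,t_k)$.

- *Success.* Take its result as $(x_{k+1},u_{k+1})$. Set $t_{k+1}=t_k^2$ and $R_{k+1}=t_kR_k/2$.
- *Failure with $t_k<\tau_k$ (null stage).* Keep the same point and residual. Set $t_{k+1}=\sqrt{t_k}$ and $R_{k+1}=\sqrt{t_k}R_k$.
- *Failure with $t_k=\tau_k$ (safeguard).* Iterate $\mathsf T$ from $x_k$ until the residual has norm at most $t_k^3R_k/2$, and take the result as $(x_{k+1},u_{k+1})$. Update $t_k$ and $R_k$ as for a success. If $\|x_{k+1}-x_k\|>R_k/2$, set $\tau_{k+1}=\tau_k^2$.

In all other cases, $\tau_{k+1}=\tau_k$.

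Safeguards terminate by Lemma 2.1 b), since $F$ is bounded below. Both $t_k$ and $\tau_k$ have the form $\tau_0^{2^j}$; the integer $j$ corresponding to $t_k$ is the *level* of stage $k$. An immediate induction gives
$$t_k\le\tau_k,\qquad\|u_k\|\le t_kR_k,\qquad R_{k+1}\le\min(\tau_k,\sqrt{t_k})R_k,\qquad\frac{R_{k+1}}{t_{k+1}}\le\frac{R_k}{2t_k}.\tag{4.3}$$

Our growth condition is the Polyak–Łojasiewicz inequality, with $\kappa\ge1$, at outputs $x$ with residual $u$:
$$0\le F(x)-F^\star\le\tfrac\kappa2\|u\|^2.\tag{PL}$$
We first recall its standard consequence for the proximal gradient method.

**Lemma 4.2.** *Iterate $\mathsf T$ from an output with residual $u$. As long as (PL) holds at this output and the following ones, each step multiplies $F-F^\star$ by at most $e^{-1/(6\kappa)}$, and the path has length at most $20\kappa^2\|u\|$. For $\alpha\le\frac12$, a residual of norm at most $\alpha\|u\|$ appears within $O(\kappa\log(1/\alpha))$ steps.*

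*Proof.* Let $\Delta_i$ be the value of $F-F^\star$ after $i$ steps. Lemma 2.1 b) and (PL) give $(1+\frac2{9\kappa})\Delta_{i+1}\le\Delta_i$, hence the rate. The step leaving the $i$th point has length at most $2\sqrt{\Delta_i}$, and $\Delta_0\le\kappa\|u\|^2/2$. The total length is thus at most $\sqrt{2\kappa}(1+12\kappa)\|u\|\le20\kappa^2\|u\|$. Finally, by Lemma 2.1 b), one of the $\lceil9\kappa\rceil$ steps following the $i$th has squared residual at most $\Delta_i/\kappa\le e^{-i/(6\kappa)}\|u\|^2$. ∎

Let $K(\varepsilon)$ be the number of calls made until $R_k\le\varepsilon\|u_0\|$. By (4.3), all residuals from then on satisfy $\|u_k\|\le\varepsilon\|u_0\|$.

**Theorem 4.3.** *Let Assumption 1 hold with $N=N(g)<\infty$. All limit points of the sequence $(x_k)$ of Algorithm 2 are critical, and $F$ is constant on them. Assume in addition one of the following:*

- *i) (PL) holds with $F^\star=\inf F$ at every output $x$ such that $F(x)\le F(x_0)$;*
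- *ii) for some limit point $\bar x$, (PL) holds with $F^\star=F(\bar x)$ at every $x\in\mathsf T(y)$ with $y$ near $\bar x$.*

*Then $t_k\to0$, and $(x_k)$ converges to a point $x^\star$ with $F(x^\star)=F^\star$. Moreover, there is an absolute constant $C$ such that the following holds for all $\varepsilon\in(0,1/16]$.*

- *a) Under i), $\|x_k-x^\star\|\le40\kappa^2R_k$ for all $k$. With $Q=\log\big(2\kappa(1+\Lambda\|u_0\|)\big)$,*
$$K(\varepsilon)\le C\Big(nN\log\log\tfrac1\varepsilon+(N+Q)\big(n+\kappa\log(2n\kappa)\big)\Big).$$
- *b) Under ii), the same distance bound holds for large $k$, and $K(\varepsilon)\le CnN\log\log\frac1\varepsilon+K_0$, with $K_0$ independent of $\varepsilon$.*

Condition ii) holds at any local minimizer $\bar x$ where $\mathsf T(\bar x)=\{\bar x\}$ and $F$ has Kurdyka–Łojasiewicz exponent $1/2$. Indeed, as $y\to\bar x$ the outputs then tend to $\bar x$, and their values tend to $F(\bar x)$ by Lemma 2.1 b).

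*Proof.* The values $F(x_k)$ are nonincreasing, and $u_k\to0$ by (4.3). Each $x_k$ is the output of a point at distance at most $2\|u_k\|$. Since $\mathsf T$ has a closed graph, any limit point $\bar x$ satisfies $\bar x\in\mathsf T(\bar x)$, and so is critical. Lemma 2.1 b) with $z=\bar x$ and lower semicontinuity give $F(x_k)\to F(\bar x)$.

*Step 1: convergence.* As long as Lemma 4.2 applies to the safeguards, the point $x_{k+1}$ and all arguments of $\mathsf T$ in stage $k$ lie within $20\kappa^2R_k$ of $x_k$.

Under i), this is always the case, and we set $k_0=0$. Under ii), choose $k_0$ such that the ball of radius $40\kappa^2R_{k_0}$ around $x_{k_0}$ lies in the given neighborhood of $\bar x$. Since $\sum_{j\ge k}R_j\le2R_k$, induction on the calls shows that all later arguments of $\mathsf T$ remain in this ball.

In both cases, $(x_k)$ converges to some $x^\star\in\mathsf T(x^\star)$ with $F(x^\star)=F^\star$, and
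$$\|x_k-x^\star\|\le40\kappa^2R_k\qquad(k\ge k_0).\tag{4.4}$$
We consider only stages $k\ge k_0$ from now on. All their outputs have value at least $F^\star$.

A safeguard moves by at most $20\kappa^2\tau_kR_k$. So $\tau_k$ can be squared only when $\tau_k>1/(40\kappa^2)$, and
$$\tau_k\ge\min\big(\tau_{k_0},(40\kappa^2)^{-2}\big).\tag{4.5}$$

*Step 2: few failures have $\|x_k-x^\star\|>R_k$.* Let stage $k$ fail, and set
$$\nu(\tau)=\big\lceil\log(100\kappa^2)/\log(1/\tau)\big\rceil.$$
Suppose that $\tau_k$ is not squared during the $\nu=\nu(\tau_k)$ stages starting at $k$. Then stage $k$ moves by at most $R_k/2$, and each later stage $j<k+\nu$ moves by at most $4R_j$. Applying (4.4) at $k+\nu$, we get
$$\|x_k-x^\star\|\le\big(\tfrac12+8\tau_k+40\kappa^2\tau_k^\nu\big)R_k\le R_k.$$
The number of failures with $\|x_k-x^\star\|>R_k$ is therefore at most $\sum\nu(\tau)$, summed over the values $\tau=\tau_0^{2^j}$ that get squared. These values exceed $1/(40\kappa^2)$, so $\nu(\tau)\le2\log(100\kappa^2)/\log(1/\tau)$. The sum is thus $O(\log(2\kappa))$.

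By (4.3), there are also at most $2+\log(1+\Lambda\|u_0\|)$ stages with $\Lambda R_k>1$. These two kinds of stages account for $O(Q)$ failures in total. We call the remaining failures *ordinary*.

*Step 3: each level has few ordinary failures.* Consider an ordinary failure with $t_k=t$. By Lemma 4.1, either $t^{10}<\Lambda R_k\le1$, or $6R_k$ is $t^{10}$-exceptional for $(x^\star,-\nabla f(x^\star))$. Hence $R_k$ belongs to one of $N+1$ intervals $[a,a/t^{10}]$, which do not depend on $k$.

The radii decrease, and every stage at this level multiplies the radius by at most $\sqrt t$. Each interval therefore contains at most $21$ of these radii. Each level thus has at most $21(N+1)$ ordinary failures.

*Conclusion.* Null stages lower the level by one, and all other stages raise it by one. Since each level has finitely many failures, the level tends to infinity and $t_k\to0$.

Let $J=\lceil\log_2\log_2(1/\varepsilon)\rceil$. A stage $k$ of level at least $J$ has $k\ge1$ and $t_k\le\varepsilon^2$, so $R_{k+1}\le\varepsilon R_1\le\varepsilon\|u_0\|$. Before the first such stage there are $O(Q+NJ)$ null stages, and the other stages outnumber them by at most $J$. Algorithm 1 thus uses $O(n(Q+NJ))$ calls.

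By Lemma 4.2, a safeguard costs $O(\kappa\log(1/\tau_k))$ calls. Under i), (4.5) gives $\log(1/\tau_k)=O(\log(2n\kappa))$. Ordinary safeguards then cost $O(N\kappa\log(2n\kappa))$ in total, by a geometric sum over the levels. The others cost $O(Q\kappa\log(2n\kappa))$. This proves a). Under ii), there are finitely many safeguards, by (4.5) and $t_k\to0$. Including their cost and that of the first $k_0$ stages in $K_0$ proves b). ∎

### 4.3 Identification and quadratic convergence

We now check that the behavior established in [3] is retained. We use the following result [3, Th. 3.1 and proof of Cor. 3.1]: if $x^\star\in\mathcal M$ is an $r$-structured critical point, with $r<1/\gamma$ before rescaling, then $\mathsf T$ is single-valued, $\mathcal C^1$ and $\mathcal M$-valued near $x^\star$.

**Proposition 4.4.** *Let Assumption 1 hold with $N(g)<\infty$. Suppose that Algorithm 2 has a limit point $x^\star$ which is $r$-structured as above, relative to its piece $\mathcal M$, and that $\operatorname{Hess}F(x^\star)\succ0$. Then there are $k_1$ and $c$ such that, for $k\ge k_1$:*

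- *a) $x_k\in\mathcal M$, and stage $k$ succeeds at its first or second trial;*
- *b) $\|x_k-x^\star\|\le2^{-2^{k-k_1}}$;*
- *c) $\|x_{k+1}-x^\star\|\le c\|x_k-x^\star\|^2$, unless stage $k$ consists of a single proximal gradient step.*

*Proof.* For $y$ near $x^\star$, the output $x$ lies on $\mathcal M$ near $x^\star$, and $\|u\|\ge\|\operatorname{grad}F(x)\|$. As $\operatorname{Hess}F(x^\star)\succ0$, condition ii) of Theorem 4.3 holds. Thus $x_k\to x^\star$ and $t_k\to0$. For large $k$, we have $x_k\in\mathcal M$ and $d_k\triangleq\|x_k-x^\star\|=O(t_kR_k)$.

Suppose that the first trial of such a stage is rejected. Its pair lies at distance $O(d_k)$ from $p^\star$ on the $\mathcal C^2$ manifold $\Gamma_{\mathcal M}$. With the Taylor estimate in (3.4), this gives $\|\ell_0(x^\star)\|=O(d_k^2)$. By (2.3), the model at $p^\star$ has an injective linear part, so $G_0$ is uniformly injective for large $k$. The optimality condition for $z_1$ reads
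$$(t_k^{16}I+G_0^\top G_0)(z_1-x^\star)=t_k^{16}(x_k-x^\star)-G_0^\top\ell_0(x^\star).$$
Since $R_k/t_k\to0$ by (4.3), we obtain
$$\|z_1-x^\star\|=O(d_k^2+t_k^{16}d_k)=o(t_k^3R_k).\tag{4.6}$$
In particular $\|z_1-x_k\|\le3R_k$. By Lemma 2.1, $\|\hat u_1\|=o(t_k^3R_k)$ and $F(\hat x_1)-F(x^\star)=o(t_k^6R_k^2)$. In view of (4.2), the second trial is accepted, which proves a).

From then on $t_{k+1}=t_k^2$, which gives b). Moreover $R_k/t_k$ is exactly halved at each stage, so $t_k^{16}=o(t_k^3R_k)$. A rejected first trial implies $t_k^3R_k=O(d_k)$. Hence (4.6) and Lemma 2.1 c) give c). ∎

### 4.4 Strongly convex problems need no memory

When $F$ is strongly convex, the uniform bound holds for a scheme very close to that of [3], and the factor $n$ disappears. Starting from $y_0\in\operatorname{dom}F$, repeat the following:

1. compute $x_k\in\mathsf T(y_k)$ and the solution $d$ of (2.3) at $x_k$;
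2. let $y_{k+1}$ be whichever of $x_k$ and $\mathsf T(x_k+d)$ has the lower value.

**Proposition 4.5.** *Let Assumption 1 hold with $N=N(g)<\infty$, and let $F$ be $(1/\kappa)$-strongly convex, $\kappa\ge1$, with minimizer $x^\star$. Set $R_k=\sqrt{2\kappa(F(y_k)-F(x^\star))}$, which bounds both $\|y_k-x^\star\|$ and $\|x_k-x^\star\|$. For $\varepsilon\in(0,1/16]$, the number of iterations with $R_{k+1}>\varepsilon R_k$ is*
$$O\Big(N\log\log\tfrac1\varepsilon+N\kappa\log(2n\kappa)+\kappa\log(1+\Lambda R_0)\Big).$$

*Proof.* By strong convexity, the operator $H$ in (2.3) satisfies $H\succeq I/\kappa$. Let $A=\nabla^2f(x_k)$, and let $G$ be the linear part of the model. For any $w$, write $(w,-Aw)=(a,b)+(a',b')$ with $(a,b)\in\mathcal L_p$ and $(a',b')=Gw$. Then $Ha=-\operatorname{proj}_{x_k}(Aa'+b')$, so $\|w\|\le3\kappa\|Gw\|$.

Taking $w=x_k+d-x^\star$ and using (3.2) and Lemma 2.1 b), we get
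$$R_{k+1}\le90\kappa^2sR_k$$
whenever Lemma 3.4 applies with $R=R_k$.

Let $\alpha_j=(90n\kappa^2)^{-2^j}$ and choose $s=\alpha_j^2$. If $\Lambda R_k\le1$ and $R_{k+1}>\alpha_jR_k$, then $R_k$ lies in one of $N+1$ fixed intervals $[a,a/\alpha_j^2]$.

Lemma 4.2 gives $R_{k+1}\le e^{-1/(12\kappa)}R_k$. Hence $O(1+\kappa\log(1+\Lambda R_0))$ iterations have $\Lambda R_k>1$, and $O(N\kappa\log(2n\kappa))$ others have $R_{k+1}>\alpha_0R_k$. Among the remaining iterations, at most $5(N+1)$ have $R_{k+1}/R_k\in(\alpha_{j+1},\alpha_j]$, since $\alpha_{j+1}^2=\alpha_j^4$. Summing over the $O(\log\log(1/\varepsilon))$ indices with $\alpha_j>\varepsilon$ concludes the proof. ∎

## 5 Illustration on a trace-norm problem

We show that the margins can be extremely small even for simple data. For $X\in\mathbb R^{m\times2m}$, write $a_j=X_{j,2j-1}$ and $b_j=X_{j,2j}$, with $a_0=1$ and $b_{m+1}=0$. Let $Y$ have ones at the positions $(j,2j-1)$ and zeros elsewhere. Consider
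$$F(X)=\tfrac12\|X-Y\|^2-\tfrac12\sum_{j=1}^ma_{j-1}b_j+\|X\|_*.$$
The Hessian of the smooth part has its spectrum in $[\frac12,\frac32]$. With $\gamma=1/3$, we have $\kappa=6$ and $\Lambda=0$.

Setting all entries other than the $a_j,b_j$ to zero, and then taking absolute values, does not increase $F$. The unique minimizer is therefore block diagonal and nonnegative, with singular values $\sigma_j=\|(a_j,b_j)\|$. Optimality in block $j$ gives
$$(a_j,b_j)=\sigma_j\frac{w_j}{\|w_j\|},\qquad\sigma_j=\|w_j\|-1,\qquad w_j=\Big(1+\frac{b_{j+1}}2,\ \frac{a_{j-1}}2\Big).$$

On the one hand, $\sigma_j\le b_{j+1}/2+a_{j-1}^2/8$ and $b_{j+1}\le\sigma_j/2$, so $a_j\le\sigma_j\le a_{j-1}^2/6$. On the other hand,
$$a_j\ge\tfrac2{\sqrt5}\Big(\sqrt{1+a_{j-1}^2/4}-1\Big)\ge a_{j-1}^2/10.$$
We conclude that
$$10^{\,1-2^m}\le\sigma_m\le6^{\,1-2^m}.$$

**Observations.** The minimizer has full rank and satisfies all the assumptions of [3]. However, the ball around it on which $\mathsf T$ identifies its manifold has radius $O(\sigma_m)$. A linear rate guarantees entry into this ball only after a number of iterations of order $2^m$. By Propositions 3.3 and 4.5, the scheme of Section 4.4 achieves $R_k<\sigma_m$ after $O(m^2)$ iterations, and all later iterates have the optimal rank.

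## 6 Concluding remarks

Near-degeneracy can obstruct Newton acceleration only on a number of scales that is bounded in terms of the regularizer. This turns the asymptotic theorem of [3] into a worst-case bound, which also covers degenerate and nonisolated minimizers of nonconvex problems.

Our bounds count calls in exact arithmetic. The exponents in Algorithm 1 were chosen to shorten the proofs, and we have not tested the method numerically. We do not claim that the dependence on $n$, $N$ or $\kappa$ is optimal. In particular, we do not know whether the factor $n$ in Theorem 4.3 can be removed without strong convexity.

## Appendix A. The scale number of functions of singular values

We start with a perturbation lemma for commuting pairs of symmetric $d\times d$ matrices. Matrix operations act on both members of a pair. For $z\in(\mathbb R^2)^d$, $\operatorname{Diag}z$ is the corresponding pair of diagonal matrices. In this appendix, $O(\cdot)$ hides a factor at most $(2d)^C$, with $C$ an absolute constant.

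**Lemma A.1.** *Let $P=\operatorname{Diag}z$ and $P^\star=U(\operatorname{Diag}z^\star)U^\top$, with $U$ orthogonal. Let $s\le(2d)^{-c_0}$, where $c_0$ is a large enough absolute constant. Assume that:*

- *i) $\|P-P^\star\|\le R$ and $\|z-z^\star\|\le R$;*
- *ii) no distance $\|z_i^\star-z_j^\star\|$ lies in $(sR,R/s)$.*

*Then there is a skew-symmetric $\Omega$ such that*
$$P^\star=\operatorname{Diag}z^\star+\Omega P-P\Omega+O(sR),\qquad\omega(P,P^\star)=\omega(z,z^\star)+O(sR^2).$$

*Proof.* By ii), the relation $\|z_i^\star-z_j^\star\|\le sR$ is an equivalence. Form $\hat z$ by replacing each $z_i^\star$ with a fixed member of its class. Set $Z=\operatorname{Diag}\hat z$ and $\hat P=UZU^\top$. Then $P^\star-\hat P=O(sR)$, and $P$, $Z$, $\hat P$ are within $O(R)$ of each other.

*Step 1: a small rotation.* The entries of $UZ-ZU$ are $U_{ij}(\hat z_j-\hat z_i)$, and they are $O(R)$. So $U_{ij}=O(s)$ when $i$ and $j$ are in different classes. The orthogonal polar factor $W$ of the block-diagonal part of $U$ therefore satisfies $U-W=O(s)$. It also commutes with $Z$.

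Write $UW^\top=\exp\Omega$ with $\Omega=O(s)$ skew-symmetric, and let $\mathcal K(Y)=\Omega Y-Y\Omega$. The operator $\mathcal K$ is skew-adjoint, its norm is $O(s)$ and at most $\frac12$, and $\hat P=\exp(\mathcal K)Z$. From $\hat P-Z=O(R)$ we deduce $\mathcal KZ=O(R)$, and then
$$\hat P=Z+\mathcal KZ+O(sR).\tag{A.1}$$
Since $\mathcal K(Z-P)=O(sR)$, the first estimate follows.

*Step 2: the form $\omega$.* Decompose
$$\omega(P,P^\star)=\omega(Z,\hat P)+\omega(P-Z,\hat P)+\omega(P,P^\star-\hat P).$$

The first term is $\sum_j\omega(Z,\mathcal K^jZ)/j!$. The summands $j=0$ and $j=2$ vanish by antisymmetry, and the summand $j=1$ vanishes because $\mathcal KZ$ has zero diagonal. For $j\ge3$, we have $|\omega(Z,\mathcal K^jZ)|\le\|\mathcal K\|^{j-2}\|\mathcal KZ\|^2$. The first term is thus $O(sR^2)$.

By (A.1) and the zero diagonal of $\mathcal KZ$, the second term is $\omega(z-\hat z,\hat z)+O(sR^2)$. In the third term, replacing $P$ by $\hat P$ costs $O(sR^2)$ and gives $\omega(\hat z,z^\star-\hat z)$. These two expressions add up to $\omega(z,z^\star)-\omega(z-\hat z,z^\star-\hat z)$, whose last term is $O(sR^2)$. ∎

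*Proof of Proposition 3.3 b).* Here $n=mm'$, and $\operatorname{Diag}$ also denotes rectangular diagonal matrices.

*Step 1: proximal pairs.* By von Neumann's trace inequality (see [13]), $\|\sigma(X)-\sigma(X')\|\le\|X-X'\|$, with equality exactly when $X$ and $X'$ have a simultaneous ordered singular value decomposition. Hence a proximal pair $P=(X,V)$ of $g$ has the form $U_1(\operatorname{Diag}p)U_2^\top$, with $U_1,U_2$ orthogonal, where
$$p=\big(\sigma(X),\ \sigma(X+V)-\sigma(X)\big)$$
is a proximal pair of $h$. For two such pairs, the same inequality gives $\|p-p^\star\|\le3\|P-P^\star\|$. By orthogonal invariance, we may assume $P=\operatorname{Diag}p$ when estimating $\delta(P^\star,P)$ and $e(P^\star,P)$.

*Step 2: tangent directions.* Let $\mathcal M$ be a piece of $h$ and $\widetilde{\mathcal M}=\sigma^{-1}(\mathcal M)$. The finite group of maps $X_{ij}\mapsto\epsilon_i\epsilon_jX_{ij}$, with $\epsilon\in\{\pm1\}^{m'}$, preserves $g$ and $\widetilde{\mathcal M}$. Its fixed points are the diagonal matrices.

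Near $X=\operatorname{Diag}x$ with $x\in\mathcal M$, the manifold $\widetilde{\mathcal M}$ is an equivariant graph over its tangent space. Its diagonal tangent vectors are therefore exactly $\operatorname{Diag}(T_x\mathcal M)$. Both $\operatorname{grad}g(X)$ and $\operatorname{proj}_X\operatorname{Diag}v$ are fixed by the group, so they belong to this space. Testing against $\operatorname{Diag}(T_x\mathcal M)$ shows that they coincide when $(x,v)\in\Gamma_{\mathcal M}$.

Thus $\operatorname{Diag}\Gamma_{\mathcal M}\subset\Gamma_{\widetilde{\mathcal M}}$, and so $\operatorname{Diag}\mathcal L_p\subset\mathcal L_P$. By orthogonal invariance, $\mathcal L_P$ also contains $\Omega_1P-P\Omega_2$ for all skew-symmetric $\Omega_1,\Omega_2$.

*Step 3: transfer of the errors.* Let $t\le1/(2n)$ and $s=t^c$, with $c$ a large absolute integer. Let $z^\star$ list the points $\pm p_i^\star\in\mathbb R^2$ together with $m'-m$ zeros. Suppose that $3R$ is not $s$-exceptional for $p^\star$, and that no distance between points of $z^\star$ lies in $(5sR,5R/s)$.

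Take a proximal pair $P$ with $\|P-P^\star\|\le R$, and apply the dilation
$$Y\mapsto\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}.$$
It doubles inner products. Moreover, one fixed orthonormal basis diagonalizes the dilations of all matrices $\operatorname{Diag}y$, with eigenvalues $(y,-y,0)$. Lemma A.1 thus applies with $d=m+m'\le2n$ and radius $5R$. Reading its first estimate in the upper right block, we get
$$P^\star-P=\operatorname{Diag}(p^\star-p)+\Omega_1P-P\Omega_2+O(sR).$$
By Step 2, $\delta(P^\star,P)\le\delta(p^\star,p)+O(sR)=O(sR)$. Expanding the definition of $e$ and using the second estimate gives
$$e(P^\star,P)=e(p^\star,p)-\tfrac12\big(\omega(P,P^\star)-\omega(p,p^\star)\big)=O(sR^2).$$
For $c$ large enough, these errors are at most $tR$ and $tR^2$. So $R$ is not $t$-exceptional for $P^\star$.

*Conclusion.* The radii excluded by the first condition of Step 3 are covered by $cN(h)$ intervals $[a,a/t]$.

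For the second condition, take a minimum spanning tree of the at most $2m+1$ distinct points of $z^\star$. The distance between two of them lies in $[\rho,2m\rho]$, where $\rho$ is the length of the longest edge on the tree path joining them. The excluded radii thus lie in at most $2m$ intervals, each with endpoint ratio $2m/s^2\le t^{-2c-1}$. Altogether,
$$N(g)\le cN(h)+2m(2c+1).\qquad∎$$
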